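# On the optimal risk allocation problem for a class of nonconvex risk measures

Claude

*Autonomous unpublished manuscript*

**Summary:** For traders with convex risk measures, Burgert and Rüschendorf (2006) expressed the least total risk of sign-preserving allocations by lattice infima and suprema of scenario measures. We extend their formula to a class of risk measures which need not be convex, law invariant or comonotone additive. Its members are penalized suprema of Choquet integrals that respect an S-shaped ordering of conditional quantile functions, with turning points fixed for each trader. The total risk is bounded, and an independent randomization is assumed. For this class the attainable bounds on the individual risks form a convex set, and under the Fatou property optimal allocations exist. The main tool is an improvement result: every allocation of a bounded loss into nonnegative shares is dominated, in these orderings, by a comonotone pool combined with a lottery. It contains the bounded cases of the comonotone and countermonotone improvement theorems, and it allows different equivalent beliefs with countably valued densities.

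## 1 Introduction

The theory of optimal risk exchanges goes back to Borch (1962). For risk averse traders one of its basic tools is the theorem of Landsberger and Meilijson (1994) that every allocation can be improved by a comonotone one. For convex risk measures the least total risk is an infimal convolution, which can be computed by duality (see Barrieu and El Karoui (2005)).

If the traders disagree too much, unlimited side bets drive this value to $-\infty$. Burgert and Rüschendorf (2006) therefore restricted the allocations of $X\in L^\infty(P)$ to the *admissible* ones,
$$A(X)=\Big\{(\varphi_iX)_{1\le i\le n};\ \varphi_i\ge0,\ \sum_i\varphi_i=1\Big\},\qquad \varrho_*(X)=\inf_{(X_i)\in A(X)}\sum_i\varrho_i(X_i).\tag{1.1}$$
Their main result (Theorem 3.5) states that, for convex risk measures $\varrho_i$ with penalty functions $\alpha_i$,
$$\varrho_*(X)=\sup_{Q_1,\dots,Q_n}\Big\{\int X_-\,d\bigwedge_iQ_i-\int X_+\,d\bigvee_iQ_i-\sum_i\alpha_i(Q_i)\Big\},\tag{1.2}$$
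where the $Q_i$ are finitely additive $P$-continuous probabilities.

Nonconvexity is a second source of unlimited betting, and much of the later work concerns this case. Embrechts, Liu, and Wang (2018) solved the unrestricted problem for value at risk and range value at risk. Lauzier, Lin, Wakker, and Wang (2026) proved a countermonotone improvement theorem for risk seekers and studied mixed markets under expected utility. Ghossoub, Ren, and Wang (2024, 2025) treated distortion risk measures. For markets with both risk averse and risk seeking traders they found optimal nonnegative allocations for special distortions or special risks.

Ghossoub, Ren, and Wang (2026) ask when the attainable risk bounds form a convex set. They prove this for continuous distortions that are all concave or all convex, and in some two-trader cases involving value at risk or Bernoulli losses. They show that it fails in general, and note that their general arguments do not cover a risk averse trader facing a risk seeking one.

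In this paper we extend (1.2) to a class of nonconvex risk measures. The scenario measures are replaced by capacities that respect an S-shaped ordering (Definition 3.1), and $\bigwedge,\bigvee$ are defined by the same partition formulas as for measures. Assuming an independent randomization, we prove the resulting formula, convexity of the set of attainable risk bounds and, under the Fatou property, existence of optimal allocations (Theorem 3.2). Formula (1.2) follows in full generality. The class allows markets in which Fatou continuous law invariant convex risk measures meet risk seeking distortions. For pure losses it also contains value at risk, trimmed entropic risk measures, and convex aggregates of conditional values at risk.

The minimax argument behind (1.2) does not apply directly, since the total risk is no longer convex in $(\varphi_i)$. We show that every allocation is dominated by a *pool–lottery allocation*, and that this family is invariant under exchanging the probability axis with the loss axis. After this exchange the problem is convex.

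Section 2 develops these tools. Section 3 contains the main theorem, its applications, and a result showing that a shape condition is needed. Section 4 treats the cautious attitude of a regulator.

## 2 S-shaped ordering, pool–lottery allocations, and a mixed improvement result

Let $(\Omega,\mathcal A,P)$ be a probability space and $\mathcal G\subset\mathcal A$ a $\sigma$-algebra, possibly trivial. For the total risk $X$ under consideration we use the condition

**(R)** There is a random variable $V\sim U(0,1)$ independent of $\mathcal G\vee\sigma(X)$.

Let $q_Z(t)=\inf\{y;\,P(Z>y)\le t\}$ denote the nonincreasing quantile function of $Z$, and $q_{Z|\mathcal G}$ that of its conditional law. For $a\in[0,1]$ and $p,\bar p\in L^1(0,1)$ define $p\le_a\bar p$ by
$$\int_s^tp\le\int_s^t\bar p\quad\text{for all }0\le s\le a\le t\le1,\qquad\int_0^1p=\int_0^1\bar p.\tag{2.1}$$
On quantile functions $\le_0$ is the convex order and $\le_1$ is its reverse. A trader who prefers losses that are small in $\le_a$ is risk seeking within the worst fraction $a$ of outcomes and risk averse within the rest. The ordering is a quantile analogue of the prospect dominance of Levy and Wiener (1998).

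A *sharing rule* is a vector $f$ of nondecreasing functions $f_i\ge0$ with $\sum_if_i(z)=z$ for $z\ge0$. A pair $(Y,R)$ is *countermonotone* if $(y-y')(r-r')\le0$ for any two points of its support.

**Definition 2.1 (Pool–lottery allocation)** *A pool–lottery allocation of $Y\ge0$ has the form*
$$Y_i=f_i(Y\wedge R)+(Y-R)_+1_{\{J=i\}},\qquad1\le i\le n,\tag{2.2}$$
*where $f$ is a sharing rule, $J$ is a random index, $R\ge0$, and $(Y,R)$ is countermonotone. In a pool–lottery allocation given $\mathcal G$, the rule $f$ is $\mathcal G$-measurable and countermonotonicity refers to the conditional law.*

Thus the loss up to the retention $R$ is pooled, and a single trader pays the excess. Larger losses have smaller retentions. The index $J$ may depend on $Y$.

The results of this section are invariant under scaling, so we take $Y$ and $R$ with values in $[0,1]$. Let $\mathcal Q\subset L^1(0,1)$ be the compact set of nonincreasing $[0,1]$-valued functions. Put $|x|=\sum_ix_i$ and $\Sigma=\{x\in\mathbb R^n_+;\,|x|\le1\}$. For $q\in\mathcal Q$ let $\mathcal M(q)$ be the set of laws on $\Sigma$ under which $|x|$ has quantile function $q$. It is convex and weakly compact.

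Let $\Xi$ be the set of pairs $(f,\kappa)$, where $f$ is a sharing rule on $[0,1]$ and $\kappa$ is a law of $(Y,R,J)$ with $(Y,R)$ countermonotone. The $f_i$ are 1-Lipschitz, and countermonotonicity is preserved under weak limits. So $\Xi$ is a compact metric space, on which the law of (2.2) is continuous.

Suppose that $(f,\kappa)$ is $\mathcal G$-measurable and that the first marginal of $\kappa$ is the conditional law of $Y$. Under (R), the transfer theorem (Kallenberg (2002, Theorem 6.10)) gives $R,J$ on $\Omega$ such that $(Y,R,J)$ has conditional law $\kappa$. It therefore suffices to construct elements of $\Xi$.

We call $u\in C^1[0,1]$ *regular with mode $m$* if $u'$ is strictly increasing on $[0,m]$ and strictly decreasing on $[m,1]$. The first step in the next proof is classical for S-shaped returns (see Ginsberg (1974)).

**Lemma 2.2** *Let $u_i$ be regular with mode $m_i$, and put $u(x)=\sum_iu_i(x_i)$. Every minimizer $\mu$ of $\int u\,d\mu$ on $\mathcal M(q)$ is the law of a pool–lottery allocation. The pool term of trader $i$ in (2.2) vanishes if $m_i=0$, and the lottery term vanishes if $m_i=1$.*

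**Proof:** Call $x\in\Sigma$ efficient if it minimizes $u$ among the points with the same total. An efficient point can be selected measurably for each total, so $\mu$ is concentrated on efficient points.

Let $s_i(\lambda)$ be the length of $\{z\le m_i;\,u_i'(z)\le\lambda\}$. These functions are continuous and nondecreasing, and they vanish for very negative $\lambda$. Hence there is a sharing rule with $f(|s(\lambda)|)=s(\lambda)$ for all $\lambda$.

An efficient $x$ has a multiplier $\lambda$ such that $u_i'(x_i)=\lambda$ if $x_i>0$, and $u_i'(0)\ge\lambda$ if $x_i=0$. Thus $x_i\le m_i$ implies $x_i=s_i(\lambda)$. By strict concavity at most one index $j$ satisfies $x_j>m_j$. If there is one, put $r(x)=|s(\lambda)|<|x|$ and $j(x)=j$. Otherwise put $r(x)=1$ and $j(x)=1$. These maps are Borel, and
$$x=f(|x|\wedge r(x))+(|x|-r(x))_+e_{j(x)}.$$
The last two assertions can be read off from this construction.

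It remains to show that $r(x')\le r(x)$ for efficient $x,x'$ with $d=|x'|-|x|>0$. We may assume $x_j>m_j$ for some $j$. Let $\lambda,\lambda'$ be the multipliers. Since $u_j'<\lambda$ to the right of $x_j$,
$$u(x')\le u(x+de_j)<u(x)+\lambda d.\tag{2.3}$$
Suppose that $\lambda'\ge\lambda$. Then $x'\ge s(\lambda')\ge s(\lambda)$, and regularity gives $u_i'\ge\lambda$ on $(s_i(\lambda),x_i')$. The segment from $s(\lambda)$ to $x'$ contains a point $x''$ with $|x''|=|x|$. For this point $u(x)\le u(x'')\le u(x')-\lambda d$, contrary to (2.3).

So $\lambda'<\lambda$. Then $|s(\lambda')|\le|s(\lambda)|<|x'|$, and therefore $r(x')=|s(\lambda')|\le r(x)$. $\square$

We obtain improvements from the first order conditions of a penalized problem. A variational approach of this kind was used for the convex order by Carlier, Dana, and Galichon (2012). For $w\in[0,1]^2$ let $I_a(w)=(a-aw_1,\,a+(1-a)w_2)$. For $d\in L^1(0,1)$ and $\varepsilon>0$ put
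$$\Phi_{a,\varepsilon}(d)=\int_{[0,1]^2}\exp\Big(\frac1\varepsilon\int_{I_a(w)}d\Big)dw+\exp\Big(-\frac1\varepsilon\int_0^1d\Big).$$
This functional has three properties.

**(P1)** If $\|d\|_1\le\varepsilon$ or $d\le_a0$, then $\Phi_{a,\varepsilon}(d)\le2e$.

**(P2)** If $d_\varepsilon\to d$ in $L^1$ along a sequence $\varepsilon\to0$ and $\Phi_{a,\varepsilon}(d_\varepsilon)$ stays bounded, then $d\le_a0$. This follows from $z_+\le\varepsilon e^{z/\varepsilon}$ and continuity in $w$.

**(P3)** The derivative of $\Phi_{a,\varepsilon}$ at any point is integration against a function
$$h'(t)=\int\xi(w)1_{I_a(w)}(t)\,dw-\xi_0,\qquad0<t<1,$$
with $\xi$ continuous and strictly positive. Its primitive $h$ is therefore regular with mode $a$.

**Theorem 2.3 (Mixed improvement)** *Let $Y\ge0$ be bounded and satisfy (R), with $\mathcal G$ generated by a finite or countable partition. Let $P_1,\dots,P_n$ be probabilities equivalent to $P$ with $\mathcal G$-measurable densities, and let $a_i\in[0,1]$. For every $(Y_i)\in A(Y)$ there is a pool–lottery allocation $(Y_i^*)$ of $Y$ given $\mathcal G$ such that*
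$$q_{Y_i^*}\le_{a_i}q_{Y_i},\qquad1\le i\le n,$$
*where both quantile functions are taken under $P_i$. Moreover, traders with $a_i=0$ have no lottery term, and traders with $a_i=1$ have no pool term.*

**Proof:** Let $B_k$ be the atoms of positive probability, and put $p_{ik}=P_i(B_k)>0$. Let $q^k$ be the quantile function of $Y$ given $B_k$, and $\bar q_i$ that of $Y_i$ under $P_i$. An allocation determines conditional laws $(\mu_k)\in\prod_k\mathcal M(q^k)$. Under $P_i$ its $i$-th share has law $\nu_i=\sum_kp_{ik}\mu_{k,i}$, where $\mu_{k,i}$ is the $i$-th marginal.

Let $\phi$ be the $N(0,\varepsilon^2)$ density. Let $q_i^\varepsilon$ and $S_i$ be the quantile and survival functions of $\nu_i*\phi$. This smoothing changes the quantile function by at most $\varepsilon$ in $L^1$. By compactness and continuity,
$$\sum_i\Phi_{a_i,\varepsilon}(q_i^\varepsilon-\bar q_i)\tag{2.4}$$
has a minimizer $(\mu_k)$. By (P1) the minimum is at most $2ne$.

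For an interval $I\subset(0,1)$ we have, with $\ell$ denoting length,
$$\int_Iq_i^\varepsilon=\int_{\mathbb R}\big(\ell(I\cap(0,S_i(y)))-\ell(I)1_{\{y<0\}}\big)dy.$$
Since $S_i$ is strictly decreasing, dominated convergence shows that the derivative of this expression in an integrable direction $\dot S_i$ is $\int1_I(S_i(y))\dot S_i(y)\,dy$. Now move one $\mu_k$ towards $\mu'\in\mathcal M(q^k)$. With $h_i$ from (P3), the derivative of (2.4) is
$$\int\sum_ip_{ik}u_i(x_i)\,d(\mu'-\mu_k),\qquad\text{where }u_i'=v_i*\phi,\quad v_i=h_i'\circ S_i.\tag{2.5}$$

We check that $u_i$ is regular on $[0,1]$. If $a_i=0$, then $v_i$ is strictly increasing and the mode is 1. If $a_i=1$, then $v_i$ is strictly decreasing and the mode is 0. Otherwise let $S_i(y_i)=a_i$. The bounded continuous function $v_i$ increases strictly before $y_i$ and decreases strictly after it. We have
$$\frac{u_i''(z)}{\phi(z-y_i)}=\int\frac{\phi(z-y)}{\phi(z-y_i)}\,dv_i(y).$$
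The integrand is strictly decreasing in $z$ for $y<y_i$ and strictly increasing in $z$ for $y>y_i$. Hence the left side is strictly decreasing, which proves regularity.

As (2.5) is nonnegative for all $\mu'$, Lemma 2.2 shows that every $\mu_k$ comes from an element of $\Xi$. Let $\varepsilon\to0$ along a sequence for which these elements converge for all $k$. By (P2) the limit satisfies the required orderings. The vanishing of a pool term or a lottery term is a closed condition on $\Xi$. $\square$

For trivial $\mathcal G$, the cases $a_i\equiv0$ and $a_i\equiv1$ are the comonotone and countermonotone improvement theorems for bounded nonnegative shares. Beliefs with finitely valued densities were considered for risk averse traders by Liebrich (2024).

For $q\in\mathcal Q$ define the *transpose* $q^T\in\mathcal Q$ by $q^T(y)=\ell\{q>y\}$. Then $q^{TT}=q$ and $q_Z^T(y)=P(Z>y)$. The *layers* of the allocation (2.2) are the events
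$$N_i(z)=\{R\le z<Y,\ J=i\},\qquad M_i(z)=N_i(z)\cup\{z<Y\wedge R\}.\tag{2.6}$$

**Lemma 2.4 (Transposition)** *Let $(Y_i)$ be a pool–lottery allocation of $Y$.*

a) *Outside one null set, the events $N_i(z),M_i(z)$, $z\ge0$, are totally ordered by inclusion for each $i$.*

b) *On a suitable probability space there is a pool–lottery allocation whose total has quantile function $q_Y^T$ and whose shares have quantile functions $q_{Y_i}^T$.*

**Proof:** a) Restrict to the outcomes for which $(Y,R)$ lies in its support. The event $M_i(z)=\{Y>z\}\cap(\{R>z\}\cup\{J=i\})$ decreases in $z$ and contains $N_i(z)$. So for $z'<z$ we only have to compare $N_i(z')$ with $N_i(z)$ and $M_i(z)$.

If $N_i(z')\subset\{Y>z\}$, then $N_i(z')\subset N_i(z)$. Otherwise some outcome has $R\le z'$ and $Y\le z$. By countermonotonicity $Y>z$ then implies $R\le z'$, and so $M_i(z)=N_i(z)\subset N_i(z')$.

b) We may assume that $Y=q_Y(U)$ and that $R$ is a nondecreasing function of $U\sim U(0,1)$. Put $\vartheta(z)=P(R\le z)$, and define a sharing rule on $[0,1]$ by $g_i(t)=P(U\le t,J=i)$. On a second space take $W\sim U(0,1)$ and an index $K$ with $P(K=i\mid W)=f_i'(W)$.

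Let $E_i(z,k)$ equal $M_i(z)$ if $k=i$ and $N_i(z)$ otherwise. Its probability, evaluated at $(z,k)=(W,K)$, is
$$T_i=g_i\big(q_Y^T(W)\wedge\vartheta(W)\big)+\big(q_Y^T(W)-\vartheta(W)\big)_+1_{\{K=i\}}.$$
This is a pool–lottery allocation of $q_Y^T(W)$.

On the other hand, integrating $1_{E_i(z,k)}$ against the law of $(W,K)$ gives $Y_i$. By a), a finite intersection of these events has the least of their probabilities. With independent copies $T_i^{(1)},\dots,T_i^{(m)}$ of $T_i$, Fubini's theorem yields
$$EY_i^m=E\min\big(T_i^{(1)},\dots,T_i^{(m)}\big)=\int_0^1P(T_i>t)^m\,dt,\qquad m\ge1.$$
Bounded laws are determined by their moments. Hence $q_{Y_i}=q_{T_i}^T$. $\square$

**Theorem 2.5 (Convexity)** *Fix $\mathbf a=(a_i)\in[0,1]^n$ and $q\in\mathcal Q$. For $(\bar q_i)\in\mathcal Q^n$ the following are equivalent.*

1) *Some law in $\mathcal M(q)$ has marginal quantile functions $q_i\le_{a_i}\bar q_i$ for all $i$.*
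2) *Some pool–lottery law in $\mathcal M(q)$ has this property.*
3) *Some $\pi\in\mathcal M(q^T)$ satisfies $\pi(x_i>\cdot\,)\le_{a_i}\bar q_i$ for all $i$.*

*In particular, the set $\mathcal D_{\mathbf a}(q)$ of these vectors $(\bar q_i)$ is compact and convex.*

**Proof:** The implication 1) ⇒ 2) is Theorem 2.3 with one atom, and 2) ⇒ 1) is trivial. Lemma 2.4 b) gives 2) ⇒ 3).

Assume 3), and minimize $\sum_i\Phi_{a_i,\varepsilon}(\pi(x_i>\cdot\,)-\bar q_i)$ over $\pi\in\mathcal M(q^T)$. The minimum is at most $2ne$. By (P3), the derivative at a minimizer $\pi$ in the direction $\pi'-\pi$ is $\int\sum_ih_i(x_i)\,d(\pi'-\pi)$ with regular $h_i$. So $\pi$ is a pool–lottery law by Lemma 2.2. Compactness of $\Xi$ and (P2) give a pool–lottery law satisfying 3). Applying Lemma 2.4 b) to it proves 2).

Compactness follows from 2), and convexity from 3). $\square$

**Corollary 2.6** *Let $\mathcal G$ be arbitrary and let $0\le Y\le1$ satisfy (R). If $(\bar q_i)$ is $\mathcal G$-measurable and lies in $\mathcal D_{\mathbf a}(q_{Y|\mathcal G})$ a.s., then some pool–lottery allocation of $Y$ given $\mathcal G$ satisfies $q_{Y_i^*|\mathcal G}\le_{a_i}\bar q_i$ a.s. for all $i$.*

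**Proof:** The triples $(q,(\bar q_i),(f,\kappa))$ for which $(f,\kappa)\in\Xi$ verifies 2) form a compact set. A continuous surjection between compact metric spaces has a Borel right inverse. Hence $(f,\kappa)$ can be chosen as a Borel function of $(q,(\bar q_i))$, and the transfer theorem applies. $\square$

## 3 Optimal admissible allocations without convexity

A *capacity* is a monotone map $c:\mathcal A\to[0,1]$ with $c(\emptyset)=0$ and $c(\Omega)=1$ which agrees on a.s. equal events. Its conjugate is $\bar c(A)=1-c(A^c)$. For bounded $W\ge0$ and a bounded increasing or decreasing set function $c$, put $\int W\,dc=\int_0^\infty c(W>y)\,dy$. The Choquet integral of a signed risk is given by
$$\int(-Z)\,dc=\int Z_-\,dc-\int Z_+\,d\bar c.$$
For capacities it is 1-Lipschitz in the supremum norm. Approximation by simple functions shows that it is continuous in $c$ for pointwise convergence. Define
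$$\Big(\bigwedge_ic_i\Big)(A)=\inf\sum_ic_i(A_i),\qquad\Big(\bigvee_ic_i\Big)(A)=\sup\sum_ic_i(A_i),\tag{3.1}$$
where $(A_1,\dots,A_n)$ runs through the measurable partitions of $A$. For finitely additive measures these are the lattice operations.

We call a set function $c$ *$a$-consistent on $B$* if
$$\sum_kq_{W_k|\mathcal G}\le_a\sum_lq_{W'_l|\mathcal G}\ \text{ a.s.}\quad\Longrightarrow\quad\sum_k\int W_k\,dc\le\sum_l\int W_l'\,dc\tag{3.2}$$
for all finite families of bounded nonnegative variables vanishing outside $B$. Let $\mathcal C_X(a,b)$ be the set of capacities $c$ such that $c$ is $a$-consistent on $\{X<0\}$ and $-\bar c$ is $b$-consistent on $\{X>0\}$. This set is convex and, by Tychonoff's theorem, compact.

**Definition 3.1** *A risk measure $\varrho$ is of type $(a,b)$ at $X$ if*
$$\varrho(Z)=\sup_{c\in\mathcal C_X(a,b)}\Big(\int(-Z)\,dc-\alpha(c)\Big),\qquad Z\in L^\infty(P),\tag{3.3}$$
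*for a convex, lower semicontinuous penalty function $\alpha:\mathcal C_X(a,b)\to(-\infty,\infty]$ that is not identically $\infty$.*

Examples and a criterion follow the proof of the main theorem. We call $(X_i)\in A(X)$ a pool–lottery allocation if its negative and positive parts are pool–lottery allocations of $X_-$ and $X_+$ given $\mathcal G$. The *Fatou property* means lower semicontinuity along uniformly bounded, a.s. convergent sequences.

**Theorem 3.2** *Let $X\in L^\infty(P)$ satisfy (R), and let $\varrho_i$ be of type $(a_i,b_i)$ at $X$ with penalty function $\alpha_i$, $1\le i\le n$.*

1) *The admissible infimal convolution is*
$$\varrho_*(X)=\max_{c_i\in\mathcal C_X(a_i,b_i)}\Big\{\int X_-\,d\bigwedge_ic_i-\int X_+\,d\bigvee_i\bar c_i-\sum_i\alpha_i(c_i)\Big\}.\tag{3.4}$$

2) *For every $(X_i)\in A(X)$ there is a pool–lottery allocation with $\varrho_i(X_i^*)\le\varrho_i(X_i)$ for all $i$.*

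3) *The set $\mathcal R=\{(\varrho_i(X_i))_i;\,(X_i)\in A(X)\}+\mathbb R^n_+$ is convex. Every allocation that is Pareto optimal in $A(X)$ minimizes $\sum_i\gamma_i\varrho_i(X_i)$ for some $\gamma\in\mathbb R_+^n\setminus\{0\}$.*

4) *If all $\varrho_i$ have the Fatou property, then $\mathcal R$ is closed and $\varrho_*(X)$ is attained by a pool–lottery allocation.*

**Proof:** By rescaling risks, risk measures and penalties we may assume $|X|\le1$. Write $\mathcal D^-=\mathcal D_{\mathbf a}(q_{X_-|\mathcal G})$ and $\mathcal D^+=\mathcal D_{\mathbf b}(q_{X_+|\mathcal G})$.

We use the following consequence of Corollary 2.6 and (3.2). Suppose that finitely many bounded variables $W_{ik}^\pm\ge0$, vanishing outside $\{\pm X>0\}$, satisfy $(\sum_kq_{W_{ik}^\pm|\mathcal G})_i\in\mathcal D^\pm$ a.s. Then there is a single pool–lottery allocation such that
$$\int(-X_i^*)\,dc\le\sum_k\Big(\int W_{ik}^-\,dc-\int W_{ik}^+\,d\bar c\Big)\quad\text{for all $i$ and all }c\in\mathcal C_X(a_i,b_i).\tag{3.5}$$

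*Proof of 2) and 3).* For $(X_i)\in A(X)$ we have $(q_{(X_i)_\pm|\mathcal G})_i\in\mathcal D^\pm$ by condition 1) of Theorem 2.5. Take a second allocation $(X_i')$ and $\theta\in[0,1]$. As $\mathcal D^\pm$ is convex, (3.5) applies to the variables $\theta(X_i)_\pm$ and $(1-\theta)(X_i')_\pm$. It gives
$$\varrho_i(X_i^*)\le\theta\varrho_i(X_i)+(1-\theta)\varrho_i(X_i'),\qquad1\le i\le n.$$
This proves 2) and the convexity of $\mathcal R$. A Pareto optimal risk vector lies on the boundary of $\mathcal R$, and a supporting hyperplane there provides $\gamma$.

*Proof of "$\ge$" in 1).* Fix $(c_i)$ and put $Y=X_-$. By (3.5) it suffices to consider pool–lottery allocations. Let the loss part $(Y_i)$ have parameters $f,R,J$, and let $\delta=1/N$.

We choose $\mathcal G$-measurable indices $K_0,\dots,K_{N-1}$ recursively. Put $\tilde f_i(k\delta)=\delta\,\#\{l<k;\,K_l=i\}$, and let $K_k$ be the first index maximizing $f_i((k+1)\delta)-\tilde f_i(k\delta)$. These differences sum to $\delta$, so the largest is positive. By induction $\tilde f_i-f_i\le\delta$ on the grid. Since $\sum_i(\tilde f_i-f_i)=0$, also $|\tilde f_i-f_i|\le n\delta$ there.

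Let $A_{ik}$ equal $M_i(k\delta)$ on $\{K_k=i\}$ and $N_i(k\delta)$ elsewhere. For each $k$ these events partition $\{Y>k\delta\}$. The variable $\tilde Y_i=\delta\sum_k1_{A_{ik}}$ satisfies $|\tilde Y_i-Y_i|\le(n+2)\delta$. Lemma 2.4 a), applied to the conditional law, gives $q_{\tilde Y_i|\mathcal G}=\delta\sum_kq_{1_{A_{ik}}|\mathcal G}$. Using (3.2) in both directions, we obtain
$$\sum_i\int\tilde Y_i\,dc_i=\delta\sum_k\sum_ic_i(A_{ik})\ge\delta\sum_k\Big(\bigwedge_ic_i\Big)(Y>k\delta).$$
As $\delta\to0$ this becomes $\sum_i\int Y_i\,dc_i\ge\int X_-\,d\bigwedge_ic_i$. The same argument applies to $X_+$ and the set functions $-\bar c_i$, whose infimum (3.1) is $-\bigvee_i\bar c_i$. Add the two inequalities and use (3.3).

*Proof of "$\le$" in 1).* Let $v$ be the supremum on the right of (3.4). Suppose first that $X$ takes its values in $\delta\mathbb Z$, where $\delta=1/N$. A *splitting* $s$ consists of partitions $(A_{ik}^\pm)_i$ of the events $\{X_\pm>k\delta\}$, $0\le k<N$. Put
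$$F(s,c)=\sum_i\Big(\delta\sum_k\big(c_i(A_{ik}^-)-\bar c_i(A_{ik}^+)\big)-\alpha_i(c_i)\Big).$$
By (3.1), $\inf_sF(s,c)$ is the expression in braces in (3.4). In particular this expression is upper semicontinuous, and its supremum is attained.

Extend $F$ affinely to finite mixtures of splittings. The $\alpha_i$ are bounded below, and $F\le n-\sum_i\alpha_i(c_i)$. So for large $\beta$ we have $F\le v$ outside the nonempty compact convex set $\prod_i\{\alpha_i\le\beta\}$. On this set $F$ is finite, concave and upper semicontinuous in $c$, and it is affine in the mixture. Under these conditions the minimax theorem of Fan (1953) allows us to interchange infimum and supremum. Hence for $\eta>0$ there are finitely many splittings $s_m$ and probabilities $\theta_m$ with
$$\sum_m\theta_mF(s_m,c)\le v+\eta\quad\text{for all }c.\tag{3.6}$$

For one splitting and one sign, let $\pi$ give mass $\delta$ to each of the $N$ points $(P(A_{ik}^\pm\mid\mathcal G))_i$. Then
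$$\pi\in\mathcal M\big(q^T_{X_\pm|\mathcal G}\big),\qquad\pi(x_i>\cdot\,)=\delta\sum_kq_{1_{A_{ik}^\pm}|\mathcal G}.$$
By condition 3) of Theorem 2.5 this vector of functions lies in $\mathcal D^\pm$. So does its mixture over the $s_m$. Therefore (3.5) applies to the indicators of all the sets of the $s_m$, multiplied by $\theta_m\delta$. With (3.6) we get
$$\sum_i\Big(\int(-X_i^*)\,dc_i-\alpha_i(c_i)\Big)\le v+\eta\quad\text{for all }c.$$
Thus $\sum_i\varrho_i(X_i^*)\le v+\eta$.

For general $X$, round away from zero to $\delta\mathbb Z$. This preserves (R), the sign of $X$, and hence the sets $\mathcal C_X(a_i,b_i)$. It changes $\varrho_*(X)$ by at most $n\delta$, and the expression in braces by at most $(n+1)\delta$, uniformly in $c$. So both the formula and upper semicontinuity pass to the limit.

*Proof of 4).* Let $(X_i^m)\in A(X)$ satisfy $\limsup_m\varrho_i(X_i^m)\le z_i$. The functions $q_{(X_i^m)_\pm|\mathcal G}$ are bounded in $L^2(P|_{\mathcal G}\otimes\ell)$. By weak compactness and Mazur's lemma there are convex combinations $p_i^{m,\pm}$ of the terms with indices $\ge m$, with the same weights for all $i$ and both signs, which converge a.e. to limits $p_i^\pm$. By Theorem 2.5, $(p_i^\pm)_i\in\mathcal D^\pm$ a.s.

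Let $U$ be the distributional transform of $X$, formed with $V$ and the conditional law given $\mathcal G$. It is uniform and independent of $\mathcal G$, and a.s.
$$\{X<0\}=\{U<P(X<0\mid\mathcal G)\},\qquad\{X>0\}=\{1-U<P(X>0\mid\mathcal G)\}.$$
Put $Z_i=p_i^+(1-U)-p_i^-(U)$, and define $Z_i^m$ likewise. Since $p_i^\pm\le q_{X_\pm|\mathcal G}$, the parts $(Z_i)_\pm$ vanish outside $\{\pm X>0\}$ and have conditional quantile functions $p_i^\pm$. The same holds for $Z_i^m$ and $p_i^{m,\pm}$.

By (3.2) and (3.3), $\limsup_m\varrho_i(Z_i^m)\le z_i$. Also $Z_i^m\to Z_i$ boundedly a.s., so $\varrho_i(Z_i)\le z_i$. Now (3.5) gives a pool–lottery allocation with $\varrho_i(X_i^*)\le z_i$. Thus $\mathcal R$ is closed. It is bounded below, so the sum of the coordinates attains its minimum on $\mathcal R$. Finally apply 2). $\square$

**Remark 3.3** The proof of 1) is unchanged, apart from constants, if $\varrho_i,c_i,\bar c_i,\alpha_i$ are multiplied by weights $\gamma_i>0$. Thus (3.4) also gives the values of the weighted problems.

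We now describe some markets to which the theorem applies.

**I. Convex risk measures**

Let $\varrho_i$ be arbitrary convex risk measures with their minimal penalty functions. Pass to $\Omega\times(0,1)$, take the original $\sigma$-algebra as $\mathcal G$, and extend $\varrho_i$ by $Z\mapsto\varrho_i(E(Z\mid\mathcal G))$. Then (R) holds. The value $\varrho_*(X)$ is unchanged, because conditional expectations of admissible allocations are admissible.

A scenario measure $Q$ extends to $\tilde Q(A)=\int P(A\mid\mathcal G)\,dQ$. By the equality in (2.1), $\tilde Q$ belongs to every $\mathcal C_X(a,b)$. The map $Q\mapsto\tilde Q$ is an affine homeomorphism onto a compact set, so it carries the penalty functions over, with value $\infty$ elsewhere. The operations (3.1) on the $\tilde Q_i$ restrict on $\mathcal G$ to the lattice operations on the $Q_i$. Hence (3.4) reduces to (1.2).

**II. Risk averse and risk seeking traders**

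Let $\mathcal G$ be trivial. Call a monotone function $h$ with $h(0)=0$ *S-shaped at $a$* if it is convex on $[0,a]$ and concave on $[a,1]$. Then $h\circ P$ is $a$-consistent. To see this, interpolate $h$ linearly on a grid containing $0,a,1$. The derivative of the interpolant is a constant plus a nonnegative combination of indicators of intervals $(s,t)$ with $s\le a\le t$. So (3.2) holds for the interpolant, and it follows for $h$ by dominated convergence.

Consequently, at every $X$, a convex distortion defines a risk measure of type $(1,1)$. A Fatou continuous law invariant convex risk measure is a penalized supremum over concave distortions (Föllmer and Schied (2004, Section 4.6)), and so has type $(0,0)$. Under (R), Theorem 3.2 therefore covers every market composed of these two kinds of traders. In particular, part 3) settles the mixed case of the convexity question of Ghossoub, Ren, and Wang (2026) for admissible allocations of bounded risks.

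As an example, let $X=-Y\le0$ and $Y=q_Y(U)$ with $U$ uniform. Let $\varrho_1(Z)=\log Ee^{-Z}$, and let $\varrho_2$ have a convex distortion $h\in C^1[0,1]$. By Theorem 2.3 we need only consider loss shares $Y_1=Y\wedge R$ and $Y_2=(Y-R)_+$ with $R$ nondecreasing in $U$. Their total risk is $\log Ee^{Y_1}+E[h'(U)(Y-Y_1)]$. The first order conditions for this convex functional on $\{0\le Y_1\le Y\}$ hold for
$$R=\big(k+\log h'(U)\big)_+,\qquad k=\log Ee^{Y\wedge R}.$$
A solution $k\in[0,\|Y\|_\infty]$ exists by the intermediate value theorem, so this retention is optimal. Beyond a threshold, the payment of the risk averse trader is nonincreasing in the total loss.

**III. Nonconvex risk measures for losses**

Song and Yan (2006) represented risk measures that are convex on comonotone risks by penalized Choquet integrals. The following variant yields consistent capacities.

**Proposition 3.4** *Let $X\le0$ satisfy (R), and let $\varrho$ be monotone and translation invariant. Suppose that, for bounded $Y,Y',Y''$ and $\theta\in[0,1]$, the a.s. inequalities*
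$$\int_s^tq_{Y|\mathcal G}\le\int_s^t\big(\theta q_{Y'|\mathcal G}+(1-\theta)q_{Y''|\mathcal G}\big),\qquad s\le a\le t,$$
*imply $\varrho(-Y)\le\theta\varrho(-Y')+(1-\theta)\varrho(-Y'')$. Then $\varrho$ is of type $(a,b)$ at $X$ for every $b$.*

**Proof:** Let $\Lambda Y$ be the family of averages of $q_{Y|\mathcal G}$ over the nondegenerate intervals $[s,t]\ni a$. On the ordered Banach space of bounded families in $L^\infty(\mathcal G)$ with this index set, put
$$\Psi(H)=\inf\{\varrho(-Y);\ \Lambda Y\ge H\}.$$
By the assumption, $\Psi$ is finite and monotone, $\Psi(H+m)=\Psi(H)+m$ for constants $m$, and $\Psi(\Lambda Y)=\varrho(-Y)$. It is also convex, because any mixture of conditional quantile functions is realized by evaluating it at $V$.

By the Hahn–Banach theorem, $\Psi$ is a supremum of affine functions whose linear parts $L$ are positive and normalized. Each $L\circ\Lambda$ is monotone and comonotone additive, hence a Choquet integral (Schmeidler (1986)). Positivity of $L$ gives (3.2), and the condition on $\{X>0\}$ is void. So (3.3) holds with $\alpha(c)=\sup_Z(\int(-Z)\,dc-\varrho(Z))$. $\square$

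For $0<a<1$ the criterion applies to
$$\varrho(-Y)=\varrho_0\big(-q_{Y|\mathcal G}(a)\big),$$
where $\varrho_0$ is any convex risk measure on $L^\infty(\mathcal G)$. This includes value at risk and the largest value at risk over finitely many disjoint regimes. Functionals of this kind are studied by Wang and Ziegel (2021) and Assa and Liu (2024). In general they are not convex, law invariant or comonotone additive.

For trivial $\mathcal G$ the criterion also applies, by weak majorization on $(a,1)$, to the trimmed entropic risk measure $\varrho(-Y)=\log\big(\frac1{1-a}\int_a^1e^{q_Y}\big)$.

**IV. The role of the shape condition**

For smooth distortions, the weighted formula of Remark 3.3 does not extend beyond the S-shaped ones.

**Proposition 3.5** *Let $P$ be nonatomic. Let $h$ be a continuous distortion that is continuously differentiable on $(0,1)$ and is not S-shaped at any point. Then there are a bounded $Y\ge0$ and a positive multiple $k$ of a concave distortion such that, with $c_1=h\circ P$ and $c_2=k\circ P$,*
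$$\inf_{(Y_1,Y_2)\in A(Y)}\Big(\int Y_1\,dc_1+\int Y_2\,dc_2\Big)<\int Y\,d\bigwedge_ic_i.$$

**Proof:** As $h'$ is not unimodal, there are $z_1<z_2<z_3$ and $\gamma>0$ with $h'(z_2)<\gamma<\min(h'(z_1),h'(z_3))$. Put
$$\psi(t)=h(t)-\gamma t,\qquad m(t)=\min_{[0,t]}\psi,\qquad D=\psi-m.$$
Let $t_1$ maximize $\psi$ on $[z_1,z_2]$ and let $t_3=z_3$. Let $t_0$ minimize $\psi$ on $[0,t_1]$, and let $t_2$ minimize it on $[t_1,t_3]$. Then $t_0<t_1<t_2<t_3$, $m(t_2)=m(t_3)$, and $D(t_2)<\min(D(t_1),D(t_3))$.

Choose $\beta$ strictly between the last two numbers, and put $k(t)=\gamma t+\beta1_{\{t>0\}}$. On an event of probability $t$, the set function $\bigwedge_ic_i$ equals $\gamma t+m(t)+\min(D(t),\beta)$. With $U$ uniform, take
$$Y=1_{\{U\le t_1\}}+1_{\{U\le t_3\}},\qquad Y_1=1_{\{U\le t_0\}}+1_{\{U\le t_2\}}.$$
Then $Y_2=Y-Y_1$ is an indicator. Write $C=\gamma(t_1+t_3)+m(t_1)+m(t_3)$. This allocation has total risk $C+D(t_2)+\beta$, whereas the right side equals $C+2\beta$. $\square$

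**Remark 3.6** Theorem 2.3 also applies to markets for which we do not assert (3.4), such as traders who use S-shaped distortions under different beliefs. We have not proved Theorem 2.3 for densities with uncountably many values.

## 4 Admissible allocations under a cautious risk attitude

A regulator who must cover every admissible allocation considers
$$\tau^*(X)=\sup_{(X_i)\in A(X)}\sum_i\varrho_i(X_i).$$
For this problem the shape condition is placed on the conjugate capacities, and the turning points may vary with the scenario.

**Theorem 4.1** *Let $X\in L^\infty(P)$ satisfy (R), and let $\varrho_i(Z)=\sup_{c\in\mathcal C_i}(\int(-Z)\,dc-\alpha_i(c))$ be finite valued, where the $\mathcal C_i$ are sets of capacities. Suppose that each $c\in\mathcal C_i$ satisfies $\bar c\in\mathcal C_{-X}(a,b)$ for some $a,b$ depending on $c$. Then*
$$\tau^*(X)=\sup_{c_i\in\mathcal C_i}\Big\{\int X_-\,d\bigvee_ic_i-\int X_+\,d\bigwedge_i\bar c_i-\sum_i\alpha_i(c_i)\Big\}.$$

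**Proof:** Interchange the suprema over allocations and capacities. For fixed $(c_i)$ we have $\int(-X_i)\,dc_i=-\int X_i\,d\bar c_i$. Apply Theorem 3.2 at $-X$ to the risk measures $Z\mapsto\int(-Z)\,d\bar c_i$, with penalty 0 at $\bar c_i$ and $\infty$ elsewhere. This gives
$$\inf_{(X_i)\in A(X)}\sum_i\int X_i\,d\bar c_i=\int X_+\,d\bigwedge_i\bar c_i-\int X_-\,d\bigvee_ic_i,$$
and the assertion follows. $\square$

By the extension used in I, this contains Theorem 4.1 of Burgert and Rüschendorf (2006).
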